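\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sym}{\operatorname{sym}}

\title{\LARGE\bf A Short Proof of the Mean and Covariance Propagation Equations for Concentrated Distributions on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
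We give a short proof of the equations of Ye and Chirikjian for the group-theoretic mean and covariance of a stochastic differential equation (SDE) on a matrix Lie group. The proof expands one expectation to first order in time and in the base point, and squeezes the logarithm between two smooth functions. It shows that the equations, stated originally as approximations unless the noise vanishes, are exact for every constant noise matrix at each time when the distribution is supported inside the exponential chart at its mean. We assume that the drift and the mean are continuous, that the averaged inverse Jacobian in the equations is invertible, and, for unbounded charts only, an integrability condition. Differentiability of the mean is part of the conclusion. Neither a density nor unimodularity is needed.
\end{abstract}

\section{Introduction}

Between two measurements, a Gaussian filter has to carry a mean and a covariance forward in time. For a Euclidean state with $d\boldsymbol{y}=\bh\,dt+H\,d\bW$, the rule is \cite{sarkka}
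\begin{equation}\label{eq:euc}
\dot{\boldsymbol{\mu}}=\langle\bh\rangle,\qquad
\dot\Sigma=\big\langle\sym[\bh(\boldsymbol{y}-\boldsymbol{\mu})^T]\big\rangle+HH^T,
\end{equation}
where brackets denote expectation and $\sym(A)\doteq A+A^T$. The main theorem of Ye and Chirikjian \cite[Theorem 5]{yc} extends (\ref{eq:euc}) to concentrated distributions on unimodular Lie groups. It asserts the extended equations approximately in general, and exactly when $HH^T=0$. This paper gives a simpler proof of that theorem.

We know of three earlier derivations. The one in \cite{yc} proves a theorem converting the SDE to exponential coordinates, computes the moments after one time step, and returns to the group through a second theorem on fitting a mean and covariance. The mass that leaves the chart during the step is neglected, which is why the result is approximate. Ye, Jayaraman and Chirikjian \cite{yjc} derive a Fokker--Planck equation, recenter it along the mean, and integrate by parts against the Haar measure. This uses unimodularity, a smooth density and a differentiable mean, and it treats the logarithm as a smooth function.

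The closest and shortest argument is that of Arnaudon, B\'en\'efice and Giremus \cite[Theorem 1]{abg}, which builds on \cite{al}. They obtain the mean equation from It\^o's formula for the logarithm based at the moving mean. Their process starts at a point and is stopped when it leaves a regular geodesic ball, so that smoothness of the mean can be taken from the theory of barycenters \cite{kendall,em}. The equation therefore concerns the stopped process. The covariance is then treated by a small-time expansion.

Like \cite{yjc,abg}, we differentiate the identity that defines the mean, and the Lie derivatives of the logarithm that we need already appear in \cite[Lemma 4.1]{yjc}. The simplification is that the process is never rewritten in coordinates, put in a moving frame, or stopped. Time and base point are varied independently, so nothing has to be known in advance about the derivative of the mean. The boundary of the chart is handled by a two-sided inequality, with no estimate of exit times. The tools are classical: Dynkin's formula, the local character of a diffusion generator \cite{dynkin}, and the usual argument for differentiating an implicit function.

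\textit{Contributions}:
i) Both propagation equations are deduced from a single first-order expansion.
ii) They are shown to be exact, with or without noise, at any time when the distribution is concentrated. The other assumptions are continuity of the drift and the mean, invertibility of the matrix that the equations invert, and integrability when the chart is unbounded.
iii) For bounded charts and a continuously differentiable mean, the same expansion bounds the error of the integrated equations when the distribution is not concentrated.

\section{Background}

We follow the notation of \cite{yc,chirikjian}, and repeated indices are summed. Let $G$ be an $N$-dimensional matrix Lie group with Lie algebra basis $E_1,\dots,E_N$. Write $(x_iE_i)^\vee=\bx$ and $\exp(\bx)=\exp(x_iE_i)$. Fix an open neighborhood $D$ of $\boldsymbol{0}\in\R^N$ that $\exp$ maps diffeomorphically onto an open set $U\subseteq G$, and put
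\[
\bx(g)\doteq\log^\vee(g),\qquad g\in U.
\]
Outside $U$, let $\bx$ be any bounded Borel function. The choice $\boldsymbol{0}$ amounts to integrating over $D$ alone.

The Lie derivatives are
\begin{align*}
E_i^rf(g)&\doteq\tfrac{d}{d\theta}f(g\exp(\theta E_i))\big|_{\theta=0},\\
E_i^lf(g)&\doteq\tfrac{d}{d\theta}f(\exp(-\theta E_i)g)\big|_{\theta=0}.
\end{align*}
The Jacobians $J_r(\bx)$ and $J_l(\bx)$ are defined by $(g^{-1}g')^\vee=J_r\bx'$ and $(g'g^{-1})^\vee=J_l\bx'$ along curves $g=\exp(\bx(\theta))$. By the chain rule, on $U$ we have
\begin{equation}\label{eq:lie}
E_i^r=[J_r^{-1}]_{ki}\frac{\partial}{\partial x_k},\qquad
E_i^l=-[J_l^{-1}]_{ki}\frac{\partial}{\partial x_k}.
\end{equation}

A \textit{group-theoretic mean} $\mu$ of a random element $g$, and the associated covariance $\Sigma$, are defined by
\begin{equation}\label{eq:mean}
\langle\bx\rangle=\boldsymbol{0},\quad \Sigma=\langle\bx\bx^T\rangle,\quad
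\text{where }\langle\varphi\rangle\doteq\E\,\varphi(\mu^{-1}g).
\end{equation}
A distribution can have several means \cite{khan}, so a differential equation for the mean refers to a continuous choice.

\begin{definition}\label{def:conc}
The distribution of $g$ is \textit{concentrated} if the support $S$ of $\mu^{-1}g$, a closed subset of $G$, is contained in $U$.
\end{definition}

\noindent The definition in \cite{yc} also asks for a small covariance. We need only that $\langle J_l^{-1}\rangle$ be invertible, which the propagation equations presuppose. For supports in a fixed compact subset of $U$, a small covariance implies this. Indeed, $J_l^{-1}(\boldsymbol{0})=\mathbb{I}$ and the linear Taylor term has mean zero, so $\langle J_l^{-1}\rangle=\mathbb{I}+\mathcal{O}(\operatorname{tr}\Sigma)$.

\section{Stochastic Differential Equations on Lie Groups}

Let $\bh:G\times[0,T]\to\R^N$ be continuous, let $H$ be a constant $N\times N$ matrix, and let $\bW$ be a standard Wiener process independent of $g(0)$.

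\begin{definition}
A solution of the McKean--Gangolli equation \cite{mckean,gangolli}
\begin{equation}\label{eq:sde}
g(t+dt)=g(t)\exp\big(\bh(g(t),t)\,dt+H\,d\bW\big)
\end{equation}
is a continuous $G$-valued process that is the limit as $\Delta t\to0$, in probability and uniformly on $[0,T]$, of the products
\[
g_{n+1}=g_n\exp(\bxi_n),\quad \bxi_n=\bh(g_n,t_n)\Delta t+H\Delta\bW_n.
\]
Here $g_0=g(0)$, $t_n=n\Delta t$ and $\Delta\bW_n=\bW(t_{n+1})-\bW(t_n)$.
\end{definition}

\noindent The generator of (\ref{eq:sde}) is
\begin{equation}\label{eq:gen}
L_t\doteq h_i(\cdot,t)E_i^r+\tfrac12[HH^T]_{ij}E_i^rE_j^r,
\end{equation}
in the following standard sense.

\begin{lemma}[It\^o's formula]\label{lem:ito}
For every smooth $f:G\to\R$, the process
\[
f(g(t))-f(g(0))-\int_0^tL_uf(g(u))\,du
\]
equals the local martingale $\int_0^tE_i^rf(g(u))H_{ij}\,dW_j$.
\end{lemma}
\begin{proof}
The usual proof is recalled in the Appendix.
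\end{proof}

\section{Propagation on Lie Groups}

Section A establishes the expansion, and Section B deduces the propagation equations from it. Section C, which the main proof does not use, treats distributions that are not concentrated.

Fix a time $t$ and a mean $\mu(t)$ of $g(t)$. Multiply the whole process and its means on the left by the constant $\mu(t)^{-1}$. This replaces $\bh(g,u)$ by $\bh(\mu(t)g,u)$ and leaves $\mu^{-1}g$, $\Sigma$ and $\mu^{-1}\dot\mu$ unchanged. In Sections A and B we therefore take $\mu(t)=\mathbb{I}$, so that $S$ is the support of $g(t)$ and $\langle\varphi\rangle=\E\,\varphi(g(t))$. All times lie in $[0,T]$, and derivatives at the endpoints are one-sided.

\subsection{A First-Order Expansion}

Call a smooth $f:G\to\R$ \textit{admissible} if one integrable random variable dominates
\[
|f(g(u))|,\quad |L_uf(g(u))|,\quad |E_i^lf(\exp(-\beps)g(u))|
\]
for all $(u,\beps)$ near $(t,\boldsymbol{0})$. A smooth function that is constant outside a compact set is admissible, because these quantities are then bounded.

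\begin{lemma}\label{lem:exp}
Let $\varphi:G\to\R$ be Borel. Suppose $\varphi^-\le\varphi\le\varphi^+$, where $\varphi^\pm$ are admissible and equal to $\varphi$ on a neighborhood of $S$. Then, as $(s,\beps)\to(0,\boldsymbol{0})$,
\begin{multline}\label{eq:exp}
\E\,\varphi\big(\exp(-\beps)g(t+s)\big)-\langle\varphi\rangle\\
=s\langle L_t\varphi\rangle+\epsilon_i\langle E_i^l\varphi\rangle+o(|s|+|\beps|).
\end{multline}
\end{lemma}
\begin{proof}
For $f=\varphi^\pm$, the left side of (\ref{eq:exp}) equals
\begin{multline*}
s\int_0^1\E\,L_{t+\theta s}f\big(g(t+\theta s)\big)\,d\theta\\
+\epsilon_i\int_0^1\E\,E_i^lf\big(\exp(-\theta\beps)g(t+s)\big)\,d\theta.
\end{multline*}
Indeed, the first term is $\E f(g(t+s))-\langle f\rangle$ by Lemma \ref{lem:ito}, since a dominated local martingale is a martingale. The second is the remaining difference, by the fundamental theorem of calculus. Dominated convergence now gives (\ref{eq:exp}) for $\varphi^+$ and $\varphi^-$. Their brackets equal those of $\varphi$, because the three functions agree near $S$. The expectation of $\varphi$ lies between theirs, so it has the same expansion.
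\end{proof}

We will apply this with $\varphi$ an entry of $\bx$ or $\bx\bx^T$. If $S\subseteq U$, there is a smooth $\chi:G\to[0,1]$ that equals $1$ near $S$ and is supported in $U$. For a smooth $V\ge1+|\bx|^2$, the smooth functions
\begin{equation}\label{eq:squeeze}
\varphi^\pm\doteq\chi\varphi\pm(1-\chi)V
\end{equation}
enclose $\varphi$ and equal it near $S$. If $D$ is bounded, as for $SO(3)$, then $\chi$ has compact support and $V$ can be taken constant, so $\varphi^\pm$ are admissible. If $D$ is unbounded, we make the corresponding integrability assumption:
\begin{itemize}
\item[(I)] $\chi$ and $V$ can be chosen so that the functions (\ref{eq:squeeze}) are admissible.
\end{itemize}

\noindent\textit{Remark}: Some integrability is also needed, tacitly, in \cite{yc}. For example, take $G=D=\R$, $H=0$, $h(x)=-x^3$, and a symmetric initial distribution with small variance and infinite fourth moment. Then the bracket in the covariance equation diverges. Section \ref{sec:ex} derives (I) from a moment bound on $SE(3)$.

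\subsection{Propagation Equations}

Put $\bh^c(\bx,t)\doteq\bh(\mu(t)\exp(\bx),t)$ and
\begin{equation}\label{eq:b}
\bb\doteq J_r^{-1}\bh^c+\frac12\frac{\partial J_r^{-1}}{\partial x_k}HH^TJ_r^{-T}\be_k.
\end{equation}
The equations below are those of \cite[Theorem 5]{yc}, with equality in place of ``$\approx$''.

\begin{theorem}\label{thm:main}
Let $g$ solve (\ref{eq:sde}). For $u$ near $t$, let $\mu(u)$ be a group-theoretic mean of $g(u)$ with covariance $\Sigma(u)$, and let $\mu$ be continuous at $t$. Suppose that at time $t$ the distribution is concentrated and $\langle J_l^{-1}\rangle$ is invertible. If $D$ is unbounded, assume (I). Then, for every $H$, both $\mu$ and $\Sigma$ are differentiable at $t$, and
\begin{align}
(\mu^{-1}\dot\mu)^\vee&=\langle J_l^{-1}\rangle^{-1}\langle\bb\rangle,\label{eq:mu}\\
\dot\Sigma&=\Big\langle\sym\big[\big(\bb-J_l^{-1}(\mu^{-1}\dot\mu)^\vee\big)\bx^T\big]\notag\\
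&\qquad\quad+J_r^{-1}HH^TJ_r^{-T}\Big\rangle.\label{eq:sigma}
\end{align}
\end{theorem}
\begin{proof}
By (\ref{eq:lie}), $E_j^r\bx=J_r^{-1}\be_j$ and $E_i^rE_j^r\bx=[J_r^{-1}]_{ki}\frac{\partial J_r^{-1}}{\partial x_k}\be_j$ on $U$. Together with (\ref{eq:gen}), the formula for $E_i^l$ and the product rule, this gives
\begin{gather*}
L_t\bx=\bb,\qquad \epsilon_iE_i^l\bx=-J_l^{-1}\beps,\\
L_t(\bx\bx^T)=\sym(\bb\bx^T)+J_r^{-1}HH^TJ_r^{-T},\\
\epsilon_iE_i^l(\bx\bx^T)=-\sym(J_l^{-1}\beps\,\bx^T).
\end{gather*}
Write $\mu(t+s)=\exp(\beps)$, where $\beps\to\boldsymbol{0}$ as $s\to0$. Apply Lemma \ref{lem:exp} to the entries of $\bx$ and $\bx\bx^T$. By (\ref{eq:mean}), the results are
\begin{align}
\boldsymbol{0}&=s\langle\bb\rangle-\langle J_l^{-1}\rangle\beps+o(|s|+|\beps|),\label{eq:one}\\
\Sigma(t+s)-\Sigma(t)&=s\langle L_t(\bx\bx^T)\rangle-\langle\sym(J_l^{-1}\beps\,\bx^T)\rangle\notag\\
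&\qquad+o(|s|+|\beps|).\label{eq:two}
\end{align}
Since $\langle J_l^{-1}\rangle$ is invertible, (\ref{eq:one}) implies $|\beps|\le C|s|+\frac12|\beps|$ for small $s$. Both remainders are therefore $o(s)$. Now (\ref{eq:one}) reads $\beps=s\langle J_l^{-1}\rangle^{-1}\langle\bb\rangle+o(s)$, which is (\ref{eq:mu}). Substituting this into (\ref{eq:two}) gives (\ref{eq:sigma}).
\end{proof}

\noindent\textit{Remark}: Suppose $H=0$, $S$ is compact and $\mu$ is continuous. Paths then have bounded speed near $S$, so the support of $\mu(u)^{-1}g(u)$ stays in a compact subset of $U$ for $u$ near $t$. Hence $D$ can be shrunk to a bounded set, and (I) is unnecessary. The matrix $\langle J_l^{-1}\rangle$ stays invertible by continuity, so (\ref{eq:mu}) and (\ref{eq:sigma}) hold on a whole interval around $t$.

\subsection{Error Without Concentration}

Noise can destroy concentration immediately. The same lemma controls the error of continuing to use the equations. Put $\bom\doteq(\mu^{-1}\dot\mu)^\vee$ and
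\[
\bv\doteq\bb-J_l^{-1}\bom,\quad
B\doteq\sym(\bv\bx^T)+J_r^{-1}HH^TJ_r^{-T},
\]
so that (\ref{eq:mu}) and (\ref{eq:sigma}) read $\langle\bv\rangle=\boldsymbol{0}$ and $\dot\Sigma=\langle B\rangle$. For a compact $K\subseteq U$, let $\eta(u)$ be the probability that $\mu(u)^{-1}g(u)\notin K$. Let $\langle\cdot\rangle_K$ denote the bracket at time $u$ with the integrand set to zero outside $K$.

\begin{theorem}\label{thm:err}
Let $g$ solve (\ref{eq:sde}), let $D$ be bounded, and let $\mu$ be a continuously differentiable curve of means on $[0,T]$. For $t\in[0,T]$,
\begin{multline*}
\Big|\int_0^t\langle\bv\rangle_K\,du\Big|
+\Big\|\Sigma(t)-\Sigma(0)-\int_0^t\langle B\rangle_K\,du\Big\|\\
\le C\Big(\eta(0)+\eta(t)+\int_0^t\eta(u)\,du\Big).
\end{multline*}
The constant $C$ depends only on $G$, the chart and its extension $\bx$, $K$, $H$, and bounds for $\bom$ and $\bh^c$.
\end{theorem}
\begin{proof}
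Take a smooth cutoff $\chi$ supported in $U$ and equal to $1$ near $K$. Let $f=\chi\varphi$, with $\varphi$ an entry of $\bx$ or $\bx\bx^T$. Since $f$ has compact support, Lemma \ref{lem:exp} applies to it at every time $u$, with $f^\pm=f$. It gives
\[
\tfrac{d}{du}\langle f\rangle=\langle L_uf+\omega_iE_i^lf\rangle,
\]
where $L_u$ is formed with the drift $\bh^c$. The integrand on the right is bounded, and on $K$ it is the corresponding entry of $\bv$ or $B$. Also, $f-\varphi$ is bounded and vanishes on $K$. Replacing $\langle f\rangle$ by $\langle\varphi\rangle$, or the right side by its restriction to $K$, thus costs at most $C\eta(u)$. Integrate over $[0,t]$, make these replacements, and use (\ref{eq:mean}).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Rigid Motions}

On $SE(3)$ write $g=(R,\bp)$, and let $U$ consist of the motions with rotation angle less than $\pi$. Then $\bx=(\log^\vee R,\,J^{-1}\bp)$, where $J$ is the left Jacobian of $SO(3)$ at $\log^\vee R$ and $\|J^{-1}\|\le\pi/2$. Suppose the rotation angles in $S$ are bounded away from $\pi$. The translations may be unbounded.

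Choose $\chi$ depending on $R$ alone and $V=C(1+|\bp|^2)$. The functions (\ref{eq:squeeze}) are then polynomials of degree at most two in $\bp$ with coefficients smooth in $R$. Both $E_i^r$ and $E_i^l$ preserve this class, so (I) follows from
\[
\E\sup_u\,\big(1+|\bp(u)|^2\big)\big(1+|\bh(g(u),u)|\big)<\infty.
\]
For bounded $\bh$, it is enough that $\E|\bp(0)|^2<\infty$. In that case Lemma \ref{lem:ito} shows that $\bp$ has bounded drift and diffusion coefficients, and Doob's inequality applies.

\subsection{The Circle}

Take $G=SO(2)$, $D=(-\pi,\pi)$, $h=0$, $H=\sigma>0$ and $g(0)=\mathbb{I}$. By symmetry $\mu\equiv\mathbb{I}$ is a mean, and Theorem \ref{thm:main} gives $\dot\Sigma(0)=\sigma^2$. For $t>0$ the density $\rho$ is the periodic heat kernel. Integrating by parts twice gives
\[
\dot\Sigma(t)=\frac{\sigma^2}{2}\int_{-\pi}^{\pi}x^2\rho_{xx}\,dx
=\sigma^2\big(1-2\pi\rho(\pi,t)\big)<\sigma^2.
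\]
The same factor is familiar from the statistics of circular means \cite{hh}. Thus (\ref{eq:sigma}) is inexact for $t>0$, although $g(t)\in U$ almost surely. The support condition in Definition \ref{def:conc} cannot be weakened to $U$ having probability one.

\section{Conclusions \& Future Work}

The two propagation equations are the expansion (\ref{eq:exp}) applied to $\bx$ and to $\bx\bx^T$. Under the hypotheses of Theorem \ref{thm:main}, the mass that leaves the chart has no first-order effect, so the equations are exact even with noise. We have not treated the Bayesian fusion results of \cite{yc}. A natural next question is whether an estimate like that of Theorem \ref{thm:err} holds pointwise in time under a bound on the density near the boundary of the chart.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ito}}
\begin{proof}
Outside an event of arbitrarily small probability, for small $\Delta t$ all the $g_n$ lie in a fixed compact set and all $|\bxi_n|\le1$. Taylor's theorem for $\theta\mapsto f(g_n\exp(\theta\bxi_n))$ then gives
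\begin{align*}
f(g_{n+1})-f(g_n)&=L_{t_n}f(g_n)\Delta t+E_i^rf(g_n)[H\Delta\bW_n]_i\\
&\quad+\tfrac12E_i^rE_j^rf(g_n)[HZ_nH^T]_{ij}\\
&\quad+\mathcal{O}\big(\Delta t^2+\Delta t|\Delta\bW_n|+|\Delta\bW_n|^3\big),
\end{align*}
where $Z_n=\Delta\bW_n\Delta\bW_n^T-\Delta t\,\mathbb{I}$. Sum over the steps up to time $t$. The remainder bounds have total expectation $\mathcal{O}(\Delta t^{1/2})$. The terms containing $Z_n$, set to zero when $g_n$ is outside the compact set, are martingale differences of variance $\mathcal{O}(\Delta t^2)$, so their sum tends to zero in $L^2$. The first two sums are integrals of adapted step processes that converge uniformly in probability. They therefore converge in probability to the two integrals in the lemma. This proves the identity for each $t$, and continuity gives it for all $t$ simultaneously.
\end{proof}

\end{document}
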